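# Learning Can Be Explained by Local Optimality in Robust Matrix Completion: Exact Recovery Without Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sub-gradient method on the unregularized $\ell_1$-loss for recovering a rank-$r$ matrix from partially observed, grossly corrupted entries, with search rank $k>r$. The balanced true solutions are strict saddle points. It has been open whether the method converges to the ground truth or only passes near it. We prove that it converges exactly, at a linear rate and with no early stopping, for any corruption probability below one and outliers with random signs. This holds for every incoherent rectangular matrix when the method starts from a Gaussian perturbation of a saddle. For matrices with random spherical factors, it holds from a small i.i.d. Gaussian initialization. The limit is not a saddle. The method is captured by rank-imbalanced true solutions, which are *local minima*, contrary to a conjecture of Ma and Fattahi.

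## 1 Introduction

An over-parameterized model has enough freedom to fit corrupted data, yet simple first-order methods often return the uncorrupted model. The usual explanation is that the algorithm learns the signal before the noise, and must be stopped in between.

Ma and Fattahi [MF23a] gave this picture a geometric basis in robust low-rank matrix recovery. They showed that, once the rank is over-estimated, the balanced factorizations of the ground truth can fail to be local minima of the $\ell_1$-loss. For entrywise measurements, they fail even when every entry is observed. Gong, Lai and Ma [GLM26] then proved that these points are strict saddles in robust PCA. Both papers observe that the sub-gradient method still finds the ground truth, and both leave the reason open. *Does the method really converge to the ground truth, and if so, what holds it there?*

We answer this question for asymmetric robust matrix completion, which includes robust PCA. The method converges, and what holds it is the local optimality of a different family of true solutions.

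### 1.1 Robust Matrix Completion

Let $X^\star\in\mathbb R^{d_1\times d_2}$ have rank $r$, and let $d=\max\{d_1,d_2\}$. We observe $Y=X^\star+E$ on a set $\Omega$ of $m$ entries. An entry is observed with probability $s$, and an observed entry is corrupted with probability $p$. With $q=s(1-p)$, the loss is
$$
f(\mathbf W)=\frac1{q\sqrt{d_1d_2}}\sum_{(i,j)\in\Omega}\big|Y_{ij}-(W_1W_2)_{ij}\big|,\qquad \mathbf W=(W_1,W_2)\in\mathbb R^{d_1\times k}\times\mathbb R^{k\times d_2}.
$$
The prefactor only fixes the unit of the stepsize. A *true solution* is a pair with $W_1W_2=X^\star$. The sub-gradient method (SubGM) is the iteration $\mathbf W_{t+1}\in\mathbf W_t-\eta_t\partial f(\mathbf W_t)$, with no regularizer, projection or preconditioner.

### 1.2 Summary of Contributions

**Local minima next to the saddles.** Append $k-r$ Gaussian columns to $W_1$ and $k-r$ zero rows to $W_2$ in a rank-$r$ true solution. The result is a local minimum once $m$ exceeds $dk$, up to logarithms and factors independent of $k$ (Theorem 1). This disproves the conjecture stated after Theorem 6 of [MF23a].

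**Exact convergence near the saddles.** Start SubGM from a small Gaussian perturbation of a saddle, or of a sufficiently accurate rank-$r$ estimate. With high probability it converges exactly to $X^\star$, and its limit points are such local minima (Theorem 2). The perturbation must be imbalanced, which is automatic for i.i.d. entries when $d_1/d_2$ is bounded away from one. Geometric stepsizes give a linear rate. Non-summable stepsizes also work, so the result is not a hidden form of early stopping.

**Exact convergence from random initialization.** For ground truths with random spherical factors, the same conclusion holds from a small i.i.d. Gaussian initial point (Theorem 3).

To our knowledge, these are the first exact convergence guarantees for SubGM in a low-rank recovery problem whose balanced true solutions are strict saddles.

### 1.3 Proof Idea: Soft-thresholding of the Excess Columns

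Split the factors into $r$ signal columns and $k-r$ excess columns. We show that the trajectory has three stages.

1. The signal columns converge so quickly that the excess columns barely move.
2. The rows of both excess blocks shrink radially, as in group soft-thresholding. The imbalance $W_1^\top W_1-W_2W_2^\top$ is almost conserved, so the smaller block vanishes while the larger one stays spread over many rows.
3. The surviving block is too spread out to fit the outliers. It makes the loss grow sharply in exactly those directions of $W_2$ that were flat at the saddle, and the iterates are captured.

The second stage is the main difficulty. It lasts for a time of order $\sqrt k$, over which weak convexity alone would amplify errors exponentially. We show that the negative curvature along the soft-thresholding path is only of order $1/\sqrt k$ for most of this time.

### 1.4 Related Work

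**Landscape.** The closest works are [MF23a, GLM26]. Wang, Ma and Fattahi [WMF26] showed that the true saddles of matrix sensing have no active manifold. This explains why the avoidance theory of [DD22] does not apply to them, but it does not establish convergence.

**Convergence guarantees.** For Gaussian sensing, SubGM reaches an accuracy set by the initialization scale [MF23b]. Exact convergence is known when the ground truth is a global minimum [DJC+21, GCV24], which is not the case here. For entrywise measurements, [CCD+21] treats $k=r$ locally with a constrained method. The work [CLL26] proves convergence to critical points in general, and to the ground truth for a symmetric rank-one problem without outliers. The random-sign noise model comes from convex robust PCA [CLMW11].

**Ideas we build on.** The conservation of the imbalance is classical; see [DHL18]. That imbalance speeds up smooth, noiseless problems was shown in [XDD23, WK23]. The last step of our rate analysis follows [DDMP18]. The view of small initialization as a power method comes from [SS21].

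**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $A_i$ for the $i$-th row of $A$, and $\circ$ for the entrywise product. Throughout, $n=k-r\ge1$. The symbols $c,C$ denote positive constants that may change from line to line.

## 2 Main Results

### 2.1 Problem Formulation

**Assumption 1 (Ground truth).** The matrix $X^\star$ has compact SVD $U\Sigma V^\top$ with singular values in $[1/\kappa,2]$. Moreover, $|U_i|^2\le\mu r/d_1$ and $|V_j|^2\le\mu r/d_2$ for all $i,j$.

**Assumption 2 (Measurements).** Independently for each entry, the entry is observed with probability $s>0$, and an observed entry is corrupted with probability $p<1$. The signs of the corruptions are independent and uniform. Their magnitudes are arbitrary, and at least $t_0/\sqrt{d_1d_2}$ for some $t_0>0$.

We collect the problem parameters in
$$
K=\max\{2,\ \mu r,\ \kappa,\ 1/q,\ d_1/d_2,\ d_2/d_1,\ \log d\}.
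$$

**Definition 1.** Let $R_t=\sum_{l\ge t}\eta_l\in(0,\infty]$. Positive stepsizes are *$\sigma$-admissible* if $R_0\ge d$, $\sum_t\eta_t^2\le\sigma^3$, and $\eta_t\le\sigma^3R_t$ for all $t$.

For $\sigma\le1/d$, two examples are $\eta_t=\sigma^4(1-\sigma^4/d)^t$ and $\eta_t=\sigma^2/(t+1)$.

**Definition 2.** SubGM *learns $X^\star$ exactly* if the following hold for every choice of sub-gradients.

- The iterates are bounded, and $W_{1,t}W_{2,t}\to X^\star$.
- Every limit point is a local minimum of $f$, with $\operatorname{rank}W_1=k$ and $\operatorname{rank}W_2=r$.
- We have $\|W_{1,t}W_{2,t}-X^\star\|_F\le R_t$ whenever $R_t\le d/2$.

For geometric stepsizes, the last property is a linear rate.

### 2.2 Local Landscape

**Theorem 1 (Local optimality of true solutions).** *Suppose that Assumptions 1 and 2 hold, and that*
$$
s(1-p)^2\min\{d_1,d_2\}\ge C\mu^2r^2k\log^2d. \tag{1}
$$
*Let $\Gamma\in\mathbb R^{d_1\times n}$ be an independent standard Gaussian matrix. With probability at least $1-Cd^{-10}$, every true solution whose left factor has the column space of $[U,\Gamma]$ is a local minimum of $f$.*

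In particular, $([U\Sigma^{1/2},\sigma\Gamma],[V\Sigma^{1/2},0]^\top)$ is a local minimum for every $\sigma>0$. At $\sigma=0$ it is the balanced solution, which is critical because it is a limit of critical points. If some entry is corrupted, the loss there decreases quadratically when a spare column is used to fit that entry [MF23a]. Thus local minima accumulate at the strict saddle, and none of them is a global minimum.

The linear dependence on $k$ in (1) is necessary. If a corrupted column has at most $n$ observed entries, then $W_2$ can interpolate it, and $f$ is convex in $W_2$.

### 2.3 Exact Convergence

**Theorem 2 (Exact convergence near the saddles).** *For every $\nu\in(0,1)$ there is $C_0$ such that the following holds with $\varepsilon=K^{-C_0}$. Suppose that Assumptions 1 and 2 hold. Let $\hat U\in\mathbb R^{d_1\times r}$ and $\hat V\in\mathbb R^{d_2\times r}$, which may depend on the data, satisfy*
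$$
\sqrt{d_1}\max_i|(\hat U-U\Sigma^{1/2})_i|\le\varepsilon/2,\qquad \sqrt{d_2}\max_j|(\hat V-V\Sigma^{1/2})_j|\le\varepsilon/2 .
$$
*Let $0<\sigma\le\varepsilon^3\min\{1,t_0\}/d$. Form $\mathbf W_0$ by adding independent $\mathcal N(0,\sigma^2/d_1)$ noise to the entries of $[\hat U,0]$, and independent $\mathcal N(0,\beta^2\sigma^2/d_2)$ noise to the entries of $[\hat V,0]^\top$. Suppose that either*

*(a) $\beta=0$ and (1) holds, or*

*(b) $\beta^2\le1-\nu$, $k\le d^{1/10}$ and $d\ge\varepsilon^{-100}$.*

*Then, with probability at least $1-Cd^{-1/3}$, SubGM with $\sigma$-admissible stepsizes learns $X^\star$ exactly.*

Case (a) needs no more samples than Theorem 1. Case (b) covers noise of equal variance on all entries when $d_2\le(1-\nu)d_1$. In that case, SubGM started at an isotropic perturbation of a strict saddle fails, with high probability, to find any of the solutions of lower loss in the limit.

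**Theorem 3 (Exact convergence from random initialization).** *Fix $r\ge4$, $s>0$, $p<1$ and $\nu\in(0,1/2)$, and let $\nu\le d_2/d_1\le1-\nu$. Let $X^\star_{ij}=\langle u_i,v_j\rangle/\sqrt{d_1d_2}$, where the $u_i,v_j$ are independent and uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$. Suppose that, given $X^\star$, Assumption 2 holds with $t_0\ge2r$. Let the entries of $\mathbf W_0$ be i.i.d. $\mathcal N(0,\alpha^2)$, and suppose that*
$$
(\log d)^{C_1}\le k\le d^{1/10},\qquad d^{-2(r+1)/5}\le\alpha\le d^{-2},
$$
*where $C_1$ depends only on $r,s,p,\nu$. Then, with probability tending to one as $d\to\infty$, SubGM with any fixed $\alpha\sqrt d$-admissible stepsizes learns $X^\star$ exactly.*

The choice $k=\lfloor d^{1/10}\rfloor$ and $\alpha=d^{-2}$ requires no knowledge of $r$.

Section 3 collects the tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, and Section 7 discusses what remains open.

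## 3 Preliminaries

In Sections 3–5, constants $c,C$ depend at most on $\nu$, and never on $C_0$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $a\le K^Cb$. We choose $C_0$ last, so that any fixed positive power of $\varepsilon$ beats these factors.

### 3.1 Normalization and Basic Inequalities

Set $A=\sqrt{d_1}W_1$ and $B=\sqrt{d_2}W_2^\top$. Multiply $U$ by $\sqrt{d_1}$, $V$ by $\sqrt{d_2}$, and $X^\star,Y,E$ by $\sqrt{d_1d_2}$, keeping their names. **From now on, every sum over $i\le d_1$ or $j\le d_2$ is an average**, written $\operatorname{av}$. This applies also inside matrix products, inner products and norms. Operator and Frobenius norms therefore keep their original values, and $U^\top U=V^\top V=I$.

For $a\in\{1,2,\infty\}$, let $\|A\|_a=(\operatorname{av}_i|A_i|^a)^{1/a}$ for a factor, and $\|H\|_a=(\operatorname{av}_{ij}|H_{ij}|^a)^{1/a}$ for a $d_1\times d_2$ array. Thus $\|\cdot\|_2$ is the Frobenius norm, and
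$$
\|A\|_2\le\sqrt d\,\|A\|_1,\qquad\|A\|_\infty\le\sqrt d\,\|A\|,\qquad\|AB^\top\|_1\le\|A\|\,\|B\|_1 .
$$
We stack the factors as $Z=(A,B)$, with $\|Z\|_1=\|A\|_1+\|B\|_1$ and $\|Z\|_\infty=\max\{\|A\|_\infty,\|B\|_\infty\}$. The two blocks of a stacked matrix $\Delta$ are $\Delta^A$ and $\Delta^B$. We write $Z=[Z',Z'']$ for the first $r$ and the last $n$ columns.

An array $G$ defines the symmetric operator $\mathsf GZ=(GB,G^\top A)$. SubGM becomes
$$
Z_{t+1}=Z_t-\eta_t\mathsf G_tZ_t,\qquad (G_t)_{ij}\in q^{-1}\mathbb 1_{(i,j)\in\Omega}\operatorname{sgn}(A_tB_t^\top-Y)_{ij}, \tag{2}
$$
where $\operatorname{sgn}(0)=[-1,1]$. By the *time* between two iterations we mean the sum of the stepsizes between them. Since $|G_{ij}|\le K$,
$$
\|\mathsf G\|\le K,\qquad\|GB\|_\infty\le K\min\{\|B\|,\|B\|_1\}, \tag{3}
$$
and likewise for $G^\top A$. For $\Delta=Z-\bar Z$, direct expansion gives
$$
\langle\mathsf GZ,\Delta\rangle=\langle G,\ AB^\top-\bar A\bar B^\top+\Delta^A\Delta^{B\top}\rangle. \tag{4}
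$$

Let $\Theta_{ij}=1/q$ on observed clean entries, and let $S_{ij}=\operatorname{sgn}(E_{ij})/q$ on corrupted entries. Both vanish elsewhere, so $\mathbb E\Theta_{ij}=1$ and $\mathbb ES_{ij}=0$. Define the $K$-Lipschitz functions $\mathcal L_{ij}(h)=\Theta_{ij}|h|-S_{ij}h$, and let $\mathcal L(H)=\operatorname{av}_{ij}\mathcal L_{ij}(H_{ij})$. For $H=AB^\top-X^\star$ and $G$ as in (2), convexity gives
$$
f(Z)-f^\star\ge\mathcal L(H),\qquad G_{ij}h\ge\mathcal L_{ij}(h)-2K|h-H_{ij}|\quad\text{for all }h\in\mathbb R, \tag{5}
$$
where $f^\star$ is the loss of the true solutions.

### 3.2 Concentration Bounds

We use standard bounds on the norms of random vectors and matrices [Ver18]. We also use the following inequality from [Pin94]. If $z_l$ are independent centered vectors in a Hilbert space, with $|z_l|\le b$ and $\sum_l\mathbb E|z_l|^2\le v$, then for $\ell\ge2$,
$$
\Big(\mathbb E\big|\textstyle\sum_lz_l\big|^\ell\Big)^{1/\ell}\le C(\sqrt{\ell v}+\ell b). \tag{6}
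$$

Let $\hat a_i,\hat b_j$ be independent uniform unit vectors in $\mathbb R^n$, independent of $\Theta$ and $S$. Put $\xi_{ij}=\langle\hat a_i,\hat b_j\rangle$ and $c_n=\mathbb E|\xi_{ij}|$. Then
$$
\sqrt{2/(\pi n)}\le c_n\le1/\sqrt n,\qquad \mathbb E[\operatorname{sgn}(\xi_{ij})\hat b_j\mid\hat a_i]=c_n\hat a_i,\qquad \mathbb P(\sqrt n|\xi_{ij}|\le u)\le Cu .
$$

**Lemma 1.** *Let $|\phi|\le1$, and let $T_\phi$ be the integral operator on the sphere with kernel $\phi(\langle a,b\rangle)$. With probability $1-\tilde O(d^{-1/2})$,*
$$
\|\phi(\xi)\|\le\|T_\phi\|+\tilde O(d^{-1/8}),\qquad\|(\Theta-1)\circ\phi(\xi)\|+\|S\|\lesssim d^{-1/2}.
$$
*Moreover, $\|T_\phi\|\le n^{-1/2}$ if $\phi$ is odd, and $\|T_\phi\|\le2/n$ if $\phi$ is even with mean zero.*

*Proof.* We argue as in [RBD10]. For $N$ i.i.d. vectors $z$ in the unit ball of a Hilbert space, the empirical mean of $z\otimes z$ has Hilbert–Schmidt variance at most $1/N$. It is therefore within $N^{-1/4}$ of its expectation with probability at least $1-N^{-1/2}$. Apply this to the functions $\phi(\langle\cdot,\hat b_j\rangle)$, and then, given the $\hat b_j$, to the rows of $\phi(\xi)$. This gives $\|\phi(\xi)\|^2\le\|T_\phi\|^2+d_1^{-1/4}+d_2^{-1/4}$.

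Given $\xi$, the arrays $(\Theta-1)\circ\phi(\xi)$ and $S$ have independent centered entries bounded by $K$. This gives the second bound.

Finally, $T_\phi$ acts as a scalar $\lambda_l$ on the spherical harmonics of degree $l$. If $N_l$ is their dimension, then $\sum_lN_l\lambda_l^2\le1$. For $n\ge2$ we have $N_l\ge n$ when $l\ge1$, and $N_l\ge n^2/4$ when $l\ge2$. The case $n=1$ is trivial. ∎

## 4 Local Optimality via Good Paddings

**Definition 3.** A matrix $\Gamma\in\mathbb R^{d_1\times n}$ is a *$\gamma$-good padding* if $\|\Gamma\|_2^2\le2n$ and $F=[U,\Gamma]$ satisfies
$$
\mathcal L(xV^\top+Fy^\top)\ge\gamma(\|x\|_1+\|y\|_1) \tag{7}
$$
for all $x\in\mathbb R^{d_1\times r}$ and $y\in\mathbb R^{d_2\times k}$ with $V^\top y=0$ or $x=0$. It is *good* if $\gamma\gtrsim1$.

**Lemma 2.** *Let $\Gamma_i=\rho_i\hat a_i$, where the radii are deterministic and satisfy*
$$
\operatorname{av}\rho_i\ge c\sqrt n,\qquad \operatorname{av}\rho_i^2\le2n,\qquad 0\le\rho_i\le\sqrt n+C\sqrt{\log d}.
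$$
*If (1) holds with a large enough constant, then with probability at least $1-2d^{-10}$ the padding $\Gamma$ is $\gamma$-good, with $\gamma=c'/(\mu r)$.*

**Lemma 3.** *Let $\Gamma$ be $\gamma$-good, and suppose that $\|AL-F\|<\gamma/(2K)$ for some $L\in\mathbb R^{k\times k}$. Then $\sigma_{\min}(A)\ge\gamma/(2K\|L\|)$. For every $B$, with $H=AB^\top-X^\star$ and $B^\perp=B-VV^\top B$,*
$$
\mathcal L(H)\ge\frac\gamma2\Big(\|HV\|_1+\frac{\|B^\perp\|_1}{\|L\|}\Big).
$$
*If $(A,B)$ is a true solution, then it is a local minimum, with $\operatorname{rank}A=k$ and $\operatorname{rank}B=r$.*

*Proof of Theorem 1.* The row norms of a Gaussian matrix satisfy the conditions of Lemma 2 with probability $1-Cd^{-10}$, and they are independent of the row directions. Hence $\Gamma$ is good. If $A$ has the column space of $F$, then $AL=F$ for some $L$, and Lemma 3 applies. ∎

*Proof of Lemma 2.* Let $w=(w_1,w_2)\in\mathbb R^r\times\mathbb R^n$ be a unit vector. By the symmetry of $\hat a_i$ and by incoherence,
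$$
\mathbb E\|Fw\|_1\ge\max\{\|Uw_1\|_1,\ c_n|w_2|\operatorname{av}\rho_i\}\ge2\lambda,\qquad\lambda:=c/\sqrt{\mu r}\le1 .
$$
Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12] bound the expected uniform deviation of $\|Fw\|_1$ from its mean by $4\sqrt{2k/d_1}$. Changing $\hat a_i$ changes this deviation by at most $2\rho_i/d_1$. By the bounded differences inequality and (1), with probability at least $1-d^{-10}$,
$$
\|Fw\|_1\ge\lambda|w|\quad\text{for all }w. \tag{8}
$$

Fix such an $F$, and let $H=xV^\top+Fy^\top$. If $V^\top y=0$, then $x=HV$, so $\|x\|_1\le\sqrt{\mu r}\|H\|_1$. This bound is trivial if $x=0$. In both cases, $\lambda\|y\|_1\le\|Fy^\top\|_1\le\|H\|_1+\|x\|_1$. Hence
$$
\mathbb E\mathcal L(H)=\|H\|_1\ge2\gamma(\|x\|_1+\|y\|_1),\qquad\gamma:=\lambda/(6\sqrt{\mu r}).
$$

It remains to show that $\zeta:=\sup|\mathcal L(H)-\|H\|_1|\le\gamma$, where the supremum is over $\|x\|_1+\|y\|_1\le1$. Let $\mathcal E_{ij}=\pm q^{-1}\mathbb 1_{(i,j)\in\Omega}$ with fresh independent signs, and let $\ell=10\log d$. By symmetrization and contraction, the $L^\ell$ norm of $\zeta$ is at most four times that of
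$$
\sup|\langle\mathcal E,H\rangle|=\max\{\|\mathcal EV\|_\infty,\|\mathcal E^\top F\|_\infty\}.
$$
Apply (6) to each of these $d_1+d_2$ rows, and then use Markov's inequality. Let $N$ be the left side of (1). With probability at least $1-d^{-10}$,
$$
\zeta\le C\sqrt{\frac{k\log d}N}+C\frac{\sqrt{\mu r+k+\log d}\,\log d}N\le\gamma .\qquad∎
$$

*Proof of Lemma 3.* In (7), take $x=0$ and all rows of $y$ equal. This gives $\sigma_{\min}(F)\ge\gamma/K$, so $\sigma_{\min}(AL)\ge\gamma/(2K)$. Hence $L$ is invertible, and the first claim follows.

Put $x=HV$ and $y=B^\perp L^{-\top}$. Then $V^\top y=0$ and
$$
H=xV^\top+Fy^\top+(AL-F)y^\top .
$$
The last term changes $\mathcal L$ by at most $\gamma\|y\|_1/2$, which proves the inequality. The hypothesis is an open condition on $A$, so (5) gives local optimality. If $H=0$, the inequality forces $B^\perp=0$, so $\operatorname{rank}B=r$. ∎

## 5 Exact Convergence via Soft-thresholding

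In this section, $\sigma\le\varepsilon^3\min\{1,t_0\}/d$ and the stepsizes are $\sigma$-admissible. In particular, $\eta_t\le\sigma^{3/2}$. Let $\mathcal F(b)$ be the set of $r$-column pairs $(\bar A,\bar B)$ with $\bar A\bar B^\top=X^\star$ and $\|\bar A\|,\|\bar B\|\le b$. The following propositions describe the three stages. Each starts at an iteration with $R_t\ge d/2$, which may be random.

**Proposition 1 (The signal converges).** *Suppose that a good padding exists. Suppose that $\|Z'_{t_1}-\bar Z\|_\infty\le\varepsilon$ for some $\bar Z\in\mathcal F(2)$, and that $\|Z''_{t_1}\|\le10\sigma$. Then within time $\tilde O(\varepsilon)$ there is an iteration $t_2$ such that, for some $\bar Z'\in\mathcal F(3)$,*
$$
\|Z'_{t_2}-\bar Z'\|_\infty\le\varepsilon\sigma,\qquad\|Z''_{t_2}-Z''_{t_1}\|_2\lesssim\varepsilon\sigma .
$$

**Proposition 2 (One excess block vanishes).** *Assume the conditions of Theorem 2(b). Let $\Gamma\in\mathbb R^{d_1\times n}$ and $\Gamma'\in\mathbb R^{d_2\times n}$ be standard Gaussian, independent of each other and of the data. With probability at least $1-d^{-1/3}$, the following holds. If*
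$$
\big\|Z_{t_2}-[\bar Z',(\sigma\Gamma,\beta\sigma\Gamma')]\big\|_2\le\varepsilon^{1/2}\sigma
$$
*for some $\bar Z'\in\mathcal F(3)$, then within time $\sqrt d$ there is an iteration $t_3$ such that, for a good padding $\Gamma^\circ$,*
$$
\big\|Z_{t_3}-[\bar Z',(\sigma\Gamma^\circ,0)]\big\|_2\le\varepsilon^{1/4}\sigma. \tag{9}
$$

**Proposition 3 (Capture).** *If (9) holds with $\bar Z'\in\mathcal F(3)$ and a good padding $\Gamma^\circ$, then SubGM learns $X^\star$ exactly.*

*Proof of Theorem 2.* The initial excess is $Z_0''=(\sigma\Gamma,\beta\sigma\Gamma')$. With probability $1-Cd^{-10}$, the padding $\Gamma$ is good and Proposition 1 applies at $t_1=0$. In case (a), its conclusion implies (9) with $\Gamma^\circ=\Gamma$. In case (b), it implies the hypothesis of Proposition 2, and hence (9). Less than $d/2$ units of time have passed, so Proposition 3 applies. ∎

### 5.1 Proof of Proposition 1

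It suffices to prove the following claim. Let $\varepsilon\sigma\le h\le\varepsilon$. Suppose that currently $\|Z'-\bar Z\|_\infty\le h$ with $\bar Z\in\mathcal F(3)$, and $\|Z''\|\le20\sigma$. Then after time $\tilde O(h)$, the block $Z'$ is within $h/2$ of a rank-$r$ factorization of $X^\star$, which is itself within $\tilde O(h)$ of $\bar Z$.

Indeed, apply the claim with $h=\varepsilon,\varepsilon/2,\dots$. The total time and the total movement of the center are $\tilde O(\varepsilon)$, so the centers stay in $\mathcal F(3)$. By (3), $\|Z''\|$ at most doubles, and $Z''$ moves by $\tilde O(\varepsilon\sigma)$.

**Linearization.** Write $\bar A=UM_1$ and $\bar B=VM_2$, where $\|M_1^{\pm1}\|,\|M_2^{\pm1}\|\lesssim1$. Define
$$
\mathcal TD=D^A\bar B^\top+\bar AD^{B\top},\qquad \mathcal K=\{(\bar AM,-\bar BM^\top):M\in\mathbb R^{r\times r}\}\subseteq\ker\mathcal T .
$$
Let $\Pi$ be the orthogonal projector onto $\mathcal K$. Every $z\in\mathcal K$ has $\|z\|_\infty\le\sqrt{\mu r}\|z\|_2$. Since $\|\Pi D\|_2^2\le\|\Pi D\|_\infty\|D\|_1$, it follows that $\|\Pi D\|_\infty\le\mu r\|D\|_1$.

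Given $D\perp\mathcal K$, subtract an element of $\mathcal K$ to obtain $\tilde D$ with $V^\top\tilde D^B=0$. Then $D=(I-\Pi)\tilde D$, so (7) gives $\mathcal L(\mathcal TD)\gtrsim\|\tilde D\|_1\gtrsim\|D\|_1$. We also apply (7) to a single row and to a single column. Altogether there is $\theta\gtrsim1$ such that, for all $D\perp\mathcal K$ and all $i,j,w$,
$$
\mathcal L(\mathcal TD)\ge\theta\|D\|_1,\qquad\operatorname{av}_j\mathcal L_{ij}(\langle w,\bar B_j\rangle)\ge\theta|w|,\qquad\operatorname{av}_i\mathcal L_{ij}(\langle\bar A_i,w\rangle)\ge\theta|w|. \tag{10}
$$

**A Lyapunov function.** Let $\Delta_t=Z'_t-\bar Z$ and $D_t=(I-\Pi)\Delta_t$. Consider a time window of length $\varepsilon^{-1/4}h$. In this window, $\|\Delta_t\|_\infty\lesssim\varepsilon^{-1/4}h$ by (3). Hence each of $\|\Delta_t\|_\infty^2$, $\eta_t$ and $\|A_t''B_t''^\top\|_\infty\lesssim d\sigma^2$ is $\tilde O(\sqrt\varepsilon h)$.

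Since $\langle\mathsf G\bar Z,z\rangle=\langle G,\mathcal Tz\rangle$, we have $\mathsf G_t\bar Z\perp\mathcal K$. Therefore, in the norm $\|\cdot\|_\infty$,
$$
D_{t+1}=D_t-\eta_t\mathsf G_t\bar Z+\tilde O(\eta_t\|\Delta_t\|_\infty),\qquad A_tB_t^\top-X^\star=\mathcal TD_t+\tilde O(\sqrt\varepsilon h).
$$
Expand the square and use (5) and (10). This gives
$$
\|D_{t+1}\|_2^2\le\|D_t\|_2^2-2\eta_t\theta\|D_t\|_1+\tilde O(\eta_t\sqrt\varepsilon h).
$$
For a single row $i$, apply (5) at the points $\langle D^A_i,\bar B_j\rangle$. The omitted part of the residual satisfies $\operatorname{av}_j|\langle\bar A_i,D^B_j\rangle|\lesssim\|D\|_1$. So for some $\Lambda\lesssim1$,
$$
|D^A_{t+1,i}|^2\le|D^A_{t,i}|^2-2\eta_t\theta|D^A_{t,i}|+2\eta_t\Lambda\|D_t\|_1+\tilde O(\eta_t\sqrt\varepsilon h).
$$
The same holds for the rows of $D^B$. The map $u\mapsto u^2-2\eta_t\theta u$ is increasing on $u\ge0$ up to an error $\eta_t^2\theta^2$, so the inequality passes to the maximum over rows. Thus $\Psi_t=\|D_t\|_\infty^2+(\Lambda/\theta)\|D_t\|_2^2$ satisfies
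$$
\Psi_{t+1}\le\Psi_t-2\eta_t\theta\|D_t\|_\infty+\tilde O(\eta_t\sqrt\varepsilon h).
$$

Initially $\Psi\lesssim h^2$. While $\|D_t\|_\infty>h/4$, each step decreases $\Psi$ by at least $\eta_t\theta h/4$. Hence $\|D_t\|_\infty\le h/4$ after time $\tilde O(h)$, which lies inside the window.

At that iteration, $\Pi\Delta_t=(\bar AM,-\bar BM^\top)$ with $\|M\|\lesssim h$. The factorization $(\bar A(I+M),\bar B(I+M)^{-\top})$ is then within $h/4+\tilde O(h^2)\le h/2$ of $Z'_t$. This proves the claim. ∎

### 5.2 Proof of Proposition 2

Write $\Gamma_i=\rho_i\hat a_i$ and $\Gamma'_j=\rho'_j\hat b_j$. The variables $\rho_i-\sqrt n$ are sub-Gaussian. By Chebyshev's inequality, with probability $1-\tilde O(1/d)$ both families of radii satisfy
$$
\operatorname{av}\exp\big(c(\rho-\sqrt n)^2\big)\le2,\qquad|\operatorname{av}\rho^2-n|\le\nu n/8. \tag{11}
$$
We condition on such radii.

**Step 1: Soft-thresholded points.** For thresholds $\tau,\tau'\ge0$, put $\bar\rho_i=(\rho_i-\tau)_+$ and $\bar\rho'_j=(\beta\rho'_j-\tau')_+$. Let $\bar Z''$ have rows $\sigma\bar\rho_i\hat a_i$ and $\sigma\bar\rho'_j\hat b_j$, and let $\bar Z=[\bar Z',\bar Z'']$. The residual of $\bar Z$ is $\bar H_{ij}=\sigma^2\bar\rho_i\bar\rho'_j\xi_{ij}$. Define
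$$
\bar G_{ij}=\Theta_{ij}\operatorname{sgn}(\xi_{ij})\mathbb 1\{\bar\rho_i\bar\rho'_j>0\}-S_{ij}.
$$
With probability at least $1-d^{-1/3}$, the following hold for all thresholds at once.

- **(E1)** We have $\|\bar GV\|_\infty+\|\bar G^\top U\|_\infty\lesssim d^{-1/2}$. Row $i$ of $\bar G\bar B''$ is within $\tilde O(\sigma\sqrt{n/d})$ of $\sigma c_n(\operatorname{av}\bar\rho')\mathbb 1\{\bar\rho_i>0\}\hat a_i$. The symmetric statement holds for $\bar G^\top\bar A''$.
- **(E2)** We have $\|\bar G\|\le C/\sqrt n$.
- **(E3)** For all $u\in(0,\infty]$ and all nonnegative vectors $\phi,\psi$,
$$
\operatorname{av}_{ij}\Theta_{ij}\mathbb 1\{\sqrt n|\xi_{ij}|\le u\}\phi_i\psi_j\le C\min\{u,1\}\|\phi\|_1\|\psi\|_1+\frac Cn\|\phi\|_2\|\psi\|_2 .
$$
- **(E4)** If $\tau\in\mathbb Z/d$ and $\operatorname{av}\bar\rho\ge c\sqrt n$, then the padding with rows $\bar\rho_i\hat a_i$ is good.

For (E1), fix $i$ and condition on $\hat a_i$. There are at most $d+1$ possible sets $\{j:\bar\rho_j'>0\}$, and two possible values of $\mathbb 1\{\bar\rho_i>0\}$. For each choice, apply (6) to the averages over $j$ of
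$$
\bar G_{ij}V_j,\qquad \bar G_{ij}\mathbb 1\{\bar\rho'_j>0\}\hat b_j,\qquad \bar G_{ij}\mathbb 1\{\bar\rho'_j>0\}\rho'_j\hat b_j .
$$
Their deviations are $\tilde O(d^{-1/2})$, $\tilde O(d^{-1/2})$ and $\tilde O(\sqrt{n/d})$. Row $i$ of $\bar G\bar B''/\sigma$ is a combination of the last two, with coefficients $-\tau'$ and $\beta$. Here $\tau'\lesssim\sqrt n$ unless the set is empty.

For (E2) and (E3), apply Lemma 1 to the sign function and to the centered indicators, for $u=\infty$ and dyadic $u\in[1/n,1]$. The sampling error $\tilde O(d^{-1/8})$ is at most $1/n$. Other values of $u$ follow by rounding up.

Finally, (E4) follows from Lemma 2 and a union bound over at most $d^2$ thresholds.

**Step 2: The reference path.** Start from $\tau=\tau'=0$ at iteration $t_2$, and set
$$
\tau_{t+1}=\tau_t+\eta_tc_n\operatorname{av}\bar\rho'_t,\qquad\tau'_{t+1}=\tau'_t+\eta_tc_n\operatorname{av}\bar\rho_t .
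$$
Both speeds are at most $\sqrt2$. The function $\tau\mapsto\operatorname{av}(\rho-\tau)_+^2$ is convex with a $2$-Lipschitz derivative. The first-order changes in $\operatorname{av}\bar\rho^2-\operatorname{av}\bar\rho'^2$ cancel, so this quantity drops by at most $2\eta_t^2$ per step. By (11), it starts at $3\nu n/4$ or above. Therefore $\operatorname{av}\bar\rho_t^2\ge\nu n/2$ for all $t$. Hölder's inequality, the triangle inequality and (11) now give
$$
\operatorname{av}\bar\rho_t\ge c\sqrt n,\qquad(\sqrt n-\tau_t)_+\ge\sqrt{\nu n/2}-C. \tag{12}
$$

It follows that $w_t:=\beta\sqrt n-\tau'_t$ decreases at speed at least $c$. Let $t_3$ be the first iteration with $w_t\le-z$, where $z=C\sqrt{\log(1/\varepsilon)}$. It is reached in time $C(\sqrt n+z)\lesssim\sqrt n$. By (11), $\operatorname{av}\bar\rho'^2_{t_3}\le\varepsilon$.

By (E1), the reference path obeys
$$
\bar Z_{t+1}=\bar Z_t-\eta_t[0,\bar{\mathsf G}_t\bar Z''_t]+\chi_t,\qquad\sum_{t<t_3}\|\chi_t\|_2\lesssim\sigma\Big(\frac n{\sqrt d}+\sqrt d\max_t\eta_t\Big). \tag{13}
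$$
The last term accounts for the single step at which a row reaches zero, where that row errs by at most $2\eta_t\sigma$.

**Step 3: Comparison with the iterates.** Let $\Delta_t=Z_t-\bar Z_t$ and $e_t=\|\Delta_t\|_2/\sigma$. We show by induction that $e_t\le\varepsilon^{1/3}$ up to $t_3$. Drop the index $t$, and put $H=AB^\top-X^\star$ and $Q=\Delta^A\Delta^{B\top}$. Let $\mathcal T$ be as in Section 5.1, at the point $\bar Z'$. Applying (4) at both $Z$ and $\bar Z$ gives
$$
\langle\mathsf GZ-[0,\bar{\mathsf G}\bar Z''],\Delta\rangle=\mathcal J+2\langle\bar G,Q\rangle+\langle\bar G,\mathcal T\Delta'\rangle,\qquad\mathcal J:=\langle G-\bar G,H-\bar H+Q\rangle. \tag{14}
$$
We bound $\mathcal J$ from below in two ways.

First, $\|H\|_\infty\le\tilde O(\sqrt d\,\sigma)<t_0$, so $G=\bar G$ on corrupted entries. On a clean entry, $G_{ij}>\bar G_{ij}$ forces $H_{ij}\ge0\ge\bar H_{ij}$, and the reverse case is symmetric. Hence
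$$
\mathcal J\ge-2\mathcal I,\qquad\mathcal I:=\langle\Theta,(|Q|-|\bar H|)_+\rangle. \tag{15}
$$

Second, write $\mathcal T\Delta'=xV^\top+Uy^\top$ with $V^\top y=0$. By (E1) and (7),
$$
|\langle\bar G,\mathcal T\Delta'\rangle|\le\tfrac12d^{-1/3}\mathcal L(\mathcal T\Delta').
$$
The arrays $H-\mathcal T\Delta'$, $\bar H$ and $Q$ all have $\|\cdot\|_1\le Cn\sigma^2$. So (5) gives
$$
\mathcal J\ge\tfrac12\mathcal L(\mathcal T\Delta')-\tilde O(n\sigma^2). \tag{16}
$$

Combine (15) and (16) with weights $1-d^{-1/3}$ and $d^{-1/3}$. This absorbs the last term of (14). Using also (E2), the quantity in (14) is at least
$$
-2\mathcal I-Cn^{-1/2}\sigma^2e^2-\tilde O(d^{-1/3}n\sigma^2). \tag{17}
$$

**Step 4: The curvature bound.** We claim that $\mathcal I\le C\sigma^2e^2\omega$, where
$$
\omega=\begin{cases}n^{-1/2}+w^{-2}+e^2/w&\text{if }w\ge1,\\1&\text{if }w<1.\end{cases}
$$
Let $\phi_i=|\Delta^A_i|/\sigma$ and $\psi_j=|\Delta^B_j|/\sigma$. Then $|Q_{ij}|\le\sigma^2\phi_i\psi_j$ and $\|\phi\|_2,\|\psi\|_2\le e$. Taking $u=\infty$ in (E3) gives $\mathcal I\le C\sigma^2e^2$. We may therefore assume that $w\ge1$ and that $n$ exceeds a large constant. Then $\sqrt n-\tau\ge2c\sqrt n$ by (12).

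Call $i$ *bad* if $\bar\rho_i<c\sqrt n$ or $\phi_i\notin(e/n,en]$. Call $j$ *bad* if $\bar\rho'_j<w/2$ or $\psi_j\notin(e/n,en]$. Note that $\bar\rho'_j\ge w-|\rho'_j-\sqrt n|$. By (11) and Cauchy–Schwarz,
$$
\|\phi\mathbb 1_{\rm bad}\|_1\le Ce/n,\qquad\|\psi\mathbb 1_{\rm bad}\|_1\le Ce(1/n+w^{-2}).
$$
By (E3) with $u=\infty$, the pairs with a bad index contribute at most $C\sigma^2e^2(1/n+w^{-2})$ to $\mathcal I$.

On the remaining indices, split $\phi$ into at most $C\log n$ pieces $\phi^{(a)}=\phi\,\mathbb 1\{2^{a-1}<\phi\le2^a\}$, and split $\psi$ in the same way. A pair in the pieces $(a,b)$ contributes only if $\sqrt n|\xi_{ij}|\le C2^{a+b}/w$. By (E3), the total contribution is at most
$$
C\sigma^2\sum_{a,b}\Big(\frac{2^{a+b}}w\|\phi^{(a)}\|_1\|\psi^{(b)}\|_1+\frac1n\|\phi^{(a)}\|_2\|\psi^{(b)}\|_2\Big)\le C\sigma^2\Big(\frac{e^4}w+\frac{e^2\log n}n\Big).
$$
Here we used $\sum_a2^a\|\phi^{(a)}\|_1\le2\|\phi\|_2^2$. This proves the claim.

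**Step 5: Conclusion.** Expand $\|\Delta_{t+1}\|_2^2$ using (13), (17), Step 4 and $\|\Delta_{t+1}-\Delta_t\|_2\lesssim\eta_t$. We obtain
$$
e_{t+1}^2\le(1+C\eta_t\omega_t)e_t^2+\iota_t,\qquad\sum_t\iota_t\lesssim d^{-1/3}n^{3/2}+nd^{-1/2}+\sigma\lesssim d^{-1/6}.
$$
In particular, $\sum_t\iota_t\le\varepsilon$. Since $w_t$ starts below $\sqrt n$ and decreases at speed at least $c$, the induction hypothesis gives
$$
\sum_t\eta_t\omega_t\le C(1+z)+C\int_1^{\sqrt n}\Big(n^{-1/2}+w^{-2}+\frac{\varepsilon^{2/3}}w\Big)dw\le C(1+z).
$$
As $e_{t_2}^2\le\varepsilon$, we get $e_{t+1}^2\le2\varepsilon\exp(C(1+z))\le\varepsilon^{2/3}$. This closes the induction.

Round $\tau_{t_3}$ down to a multiple of $1/d$, and let $\Gamma^\circ$ be the resulting padding. It is good by (12) and (E4). The distance in (9) is at most $(\varepsilon^{1/3}+\varepsilon^{1/2}+1/d)\sigma\le\varepsilon^{1/4}\sigma$. ∎

### 5.3 Proof of Proposition 3

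The total time may be infinite, so we must show that the column space of $A_t$ does not drift. Write $\delta=\varepsilon^{1/4}$, $\Gamma=\Gamma^\circ$ and $P=I-UU^\top$. Let $e_t$ now denote the $\|\cdot\|_2$-distance from $Z_t$ to the set of true solutions. Put
$$
H_t=A_tB_t^\top-X^\star,\quad N_t=V^\top B_t,\quad x_t=H_tV=A_tN_t^\top-U\Sigma,\quad \ell_t=\|x_t\|_1+\sigma\|B_t^\perp\|_1 .
$$
Let $\Pi_t$ be the orthogonal projector onto $\ker N_t\subseteq\mathbb R^k$. We track the excess directions by $J_{t_3}=\Pi_{t_3}[0,I_n]^\top$ and $J_{t+1}=\Pi_{t+1}J_t$. We prove by induction that
$$
\|A_t\|,\|B_t\|\le4,\qquad e_t\le2\delta\sigma,\qquad\|P(A_tJ_t-\sigma\Gamma)\|\le\sqrt\delta\,\sigma. \tag{18}
$$
The first two bounds imply $\|x_t\|_2\le\|H_t\|_2\le9e_t$, and hence $\sigma_{\min}(N_t)\gtrsim1$. At $t_3$ they follow from (9). Also $\|N_{t_3}[0,I_n]^\top\|\le\delta\sigma$, so the third quantity is $\tilde O(\delta\sigma)$ at $t_3$.

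**Sharpness.** Assume (18) up to iteration $t$, and drop the index. Let
$$
M=U^\top(\Gamma-AJ/\sigma),\qquad L=[N^\top\Sigma^{-1},\ J/\sigma+N^\top\Sigma^{-1}M].
$$
Then $\|M\|,\|L\|\lesssim1/\sigma$, and
$$
AL-F=\big[x\Sigma^{-1},\ P(AJ/\sigma-\Gamma)+x\Sigma^{-1}M\big].
$$
Hence $\|AL-F\|\le\sqrt\delta+\tilde O(\delta)\le\gamma/(4K)$. Lemma 3 gives $\sigma_{\min}(A)\gtrsim\sigma$ and $\mathcal L(H)\gtrsim\ell$.

Let $Z^\star$ be a nearest true solution, and let $\Delta=Z-Z^\star$. Since $e<\sigma_{\min}(A)$, the factor $A^\star$ has full column rank. This forces $B^{\star\perp}=0$, so $e^2\ge\|\Delta^A\|_2^2+\|B^\perp\|_2^2$. On the other hand, $(A-x(NN^\top)^{-1}N,\ VN)$ is a true solution, so $e^2\le\tilde O(\|x\|_2^2)+\|B^\perp\|_2^2$. Therefore
$$
\|\Delta^A\|_2\lesssim\|x\|_2\le\sqrt d\,\ell,\qquad e\lesssim\sqrt d\,\ell/\sigma. \tag{19}
$$
By (4) and (5), for some $\theta\gtrsim1$,
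$$
\langle\mathsf GZ,\Delta\rangle\ge\mathcal L(H)-K\|\Delta^A\|_2\,e\ge\mathcal L(H)-\tilde O(\sqrt d\,\sigma\ell)\ge\theta\ell .
$$
Since $\|\mathsf GZ\|_2\le6K$, we conclude that
$$
e_{t+1}^2\le e_t^2-2\theta\eta_t\ell_t+36K^2\eta_t^2. \tag{20}
$$

**Closing the induction.** Summing (20) from $t_3$ gives
$$
e_{t+1}^2+2\theta\sum_{l\le t}\eta_l\ell_l\le2\delta^2\sigma^2. \tag{21}
$$
This proves the second bound in (18).

By (2), the imbalance $A^\top A-B^\top B$ changes by $\tilde O(\eta_t^2)$ per step, so its norm stays below $10$. At iteration $t+1$ we also have $\|AB^\top\|\le3$. The identity
$$
(AA^\top)^2=A(A^\top A-B^\top B)A^\top+(AB^\top)(AB^\top)^\top
$$
gives $\|A\|^4\le10\|A\|^2+9$, so $\|A\|\le4$. The same argument applies to $B$.

For the third bound, we use $N_tJ_t=0$ and $PA_{t+1}N_{t+1}^\top=Px_{t+1}$ to get
$$
PA_{t+1}J_{t+1}-PA_tJ_t=-\eta_tPG_tB_t^\perp J_t-Px_{t+1}(N_{t+1}N_{t+1}^\top)^{-1}(N_{t+1}-N_t)J_t .
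$$
By (3), the norm of this increment is
$$
\tilde O\big(\eta_t(\|B_t^\perp\|_1+\|x_t\|_2+\eta_t)\big)=\tilde O(\eta_t\ell_t/\sigma+\eta_t^2).
$$
By (21), the increments sum to $\tilde O(\delta^2\sigma)$. Hence (18) holds for all $t\ge t_3$.

**Convergence.** By (19) and (20), with $\lambda=\sigma K^{-C}/\sqrt d$,
$$
e_{t+1}^2\le e_t^2-2\lambda\eta_te_t+36K^2\eta_t^2. \tag{22}
$$
If $R_0=\infty$, then $e_t^2$ converges and $\sum_t\eta_te_t<\infty$, so $e_t\to0$.

If $R_0<\infty$, we claim that $e_t\le\lambda R_t/2$. This holds at $t_3$ because $R_{t_3}\ge d/2$. Admissibility gives $36K^2\eta_t\le\lambda^2R_t/4$. So the right side of (22) is at most $\lambda^2(R_t-\eta_t)^2/4$ both at $e_t=0$ and at $e_t=\lambda R_t/2$. It is convex in $e_t$, and the claim follows. Thus $\|H_t\|_2\le9e_t\le R_t$.

In both cases, every limit point is a true solution. The matrices $L_t$ are bounded, so each limit point satisfies $\|AL-F\|\le\gamma/(4K)$ for some $L$. Lemma 3 completes the proof. ∎

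## 6 Random Initialization: Alignment via the Sign Matrix

In this section, constants may depend on $r,s,p,\nu$, and all events hold with probability tending to one. We have $d=d_1$, and we set $\sigma=\alpha\sqrt d\le d^{-3/2}$ and $\beta^2=d_2/d_1$. Let $\mathcal U$ be the stacked pair with rows $u_i$ and $v_j$. The Gram matrix of each of its blocks is within $d^{-1/3}$ of the identity. Hence Assumption 1 holds with $\mu=\kappa=2$, and $\mathcal U\in\mathcal F(2)$. For large $d$, we have $K=\log d$ and $\varepsilon=(\log d)^{-C_0}$.

Multiplying all iterates on the right by one orthogonal matrix preserves both (2) and $f$. We will use this freedom.

**Proposition 4.** *After such a rotation, there is an iteration $t_1$, reached in time $C\log d$, such that*
$$
\|Z'_{t_1}-\mathcal U\|_\infty\le\varepsilon,\qquad\|Z''_{t_1}-(\sigma\Gamma,\beta\sigma\Gamma')\|_2\le\varepsilon\sigma .
$$
*Here $\Gamma$ and $\Gamma'$ are standard Gaussian, independent of each other and of the data.*

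*Proof of Theorem 3.* For large $d$, the standing conditions of Section 5 and those of Theorem 2(b) hold. The padding $\Gamma$ is good by Lemma 2. Apply Propositions 4, 1, 2 and 3 in turn. ∎

*Proof of Proposition 4.* Let $M=\Theta\circ\operatorname{sgn}(X^\star)+S$, with associated operator $\mathsf M$. Write $\Xi_t=-G_t-M$ for the sign changes relative to the origin, and use the same symbol for its operator. Then
$$
Z_{t+1}=(I+\eta_t\mathsf M)Z_t+\eta_t\Xi_tZ_t .
$$

**Step 1: The spectrum of $\mathsf M$.** By (6), $\|\mathsf M\mathcal U-c_r\mathcal U\|_\infty\le d^{-1/3}$. The kernel $\operatorname{sgn}\langle u,v\rangle$ has eigenvalue $c_r$ on harmonics of degree one, and zero on those of even degree. On odd degrees $l\ge3$, its eigenvalue has modulus
$$
c_r\,\frac{1\cdot3\cdots(l-2)}{(r+1)(r+3)\cdots(r+l-2)}\le\frac{c_r}{r+1}
$$
(see the hemispherical transform in [Gro96, Section 3.4]). Lemma 1, in dimension $r$, gives $\|M-c_rX^\star\|\le c_r/(r+1)+o(1)$.

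It follows that $\mathsf M$ has $r$ eigenvalues within $Cd^{-1/3}$ of $c_r$. All its other eigenvalues are at most $c_r/(r+1)+o(1)$, and its spectrum is symmetric. By the Davis–Kahan theorem, the top eigenspace has an orthonormal basis $\hat{\mathcal U}$ with $\|\sqrt2\,\hat{\mathcal U}-\mathcal U\|_2\le Cd^{-1/3}$. Let $P^\perp=I-\hat{\mathcal U}\hat{\mathcal U}^\top$.

Next, $\mathbb P(|X^\star_{ij}|\le u)\le Cu$. A union bound gives $\min_{ij}|X^\star_{ij}|\ge d^{-2.1}$. By Markov's inequality at dyadic levels, and by the Dvoretzky–Kiefer–Wolfowitz inequality, for all $u>0$,
$$
\operatorname{av}_{ij}\mathbb 1\{|X^\star_{ij}|\le u\}\le u\log^2d,\qquad\max_i\operatorname{av}_j\mathbb 1\{|X^\star_{ij}|\le u\}\le Cu+d^{-1/3}. \tag{23}
$$
The second bound also holds for columns.

**Step 2: The linear dynamics.** The columns of $Z_0$ are isotropic Gaussian vectors with covariance $\alpha^2I$ in our inner product. Given the data, $\hat{\mathcal U}^\top Z_0$ and $P^\perp Z_0$ are therefore independent. Choose the rotation, as a function of the former, so that $\hat{\mathcal U}^\top Z_0=[\Lambda,0]$ with $\Lambda\succeq0$. Then $\|\Lambda/(\alpha\sqrt k)-I\|\le k^{-1/3}$.

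The rotation does not change the conditional law of $P^\perp Z_0$. Adding a fresh Gaussian component along $\hat{\mathcal U}$, we can write $P^\perp Z_0=P^\perp\tilde Z$. Here $\tilde Z$ has the law of the original initial point and is independent of the data. We define $\Gamma,\Gamma'$ by $\tilde Z''=(\sigma\Gamma,\beta\sigma\Gamma')$.

Put
$$
\varphi_t=\alpha\sqrt{k/2}\,\prod_{l<t}(1+c_r\eta_l),\qquad \Phi_{l,t}=\prod_{l\le a<t}(I+\eta_a\mathsf M).
$$
Let $t_1$ be the first iteration with $\varphi_t\ge1-\varepsilon^2$. The time $T$ up to $t_1$ satisfies $e^{c_rT}\le C/\alpha$, so $T\le C\log d$.

We have $\Phi_{l,t}=I+\sum_{l\le a<t}\eta_a\mathsf M\Phi_{l,a}$ and $\|\mathsf Mz\|_\infty\le C\|z\|_2$. Together with Step 1, this gives, for $l\le t\le t_1$,
$$
\|\Phi_{l,t}\|\le\frac{2\varphi_t}{\varphi_l},\qquad\|\Phi_{l,t}z\|_\infty\le\|z\|_\infty+C\sum_{l\le a<t}\eta_a\|\Phi_{l,a}z\|_2\le\frac{C\varphi_t}{\varphi_l}\|z\|_\infty. \tag{24}
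$$

Consider an eigenvector of $\mathsf M$ outside the top eigenspace, with eigenvalue $\lambda$. For all $t\le t_1$, the operator $\Phi_{0,t}-I$ multiplies it by a number of modulus at most
$$
|\lambda|Te^{\lambda_+T}\le|\lambda|\,\alpha^{-1/(r+1)}d^{o(1)}\le|\lambda|\,d^{2/5+o(1)}.
$$
The squared eigenvalues of $\mathsf M$ sum to at most $C$. Hence
$$
\mathbb E\max_{t\le t_1}\|(\Phi_{0,t}P^\perp-I)\tilde Z\|_2^2\le\alpha^2k\,d^{4/5+o(1)}\le\sigma^2d^{-1/10+o(1)} .
$$
By Markov's inequality,
$$
\max_{t\le t_1}\|\Phi_{0,t}P^\perp Z_0-\tilde Z\|_2\le\varepsilon\sigma/2. \tag{25}
$$

**Step 3: The sign changes.** Let $D_t=Z'_t-\varphi_t\mathcal U$. Then
$$
D_{t+1}=(I+\eta_t\mathsf M)D_t+\eta_t\varphi_t(\mathsf M\mathcal U-c_r\mathcal U)+\eta_t\Xi_tZ'_t .
$$
We have $D_0=(\hat{\mathcal U}\Lambda-\varphi_0\mathcal U)+P^\perp Z_0'$ and $\|D_0\|_\infty\le C\sigma\sqrt k$. By (24) and (25), $\|\Phi_{0,t}D_0\|_2\le C(\varphi_tk^{-1/3}+\sigma)$. Unrolling the recursion and using (24) gives
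$$
\|D_t\|_\infty\le d^{-1.4}+C\varphi_t\Big(k^{-1/3}+\sum_{l<t}\frac{\eta_l}{\varphi_l}\|\Xi_lZ'_l\|_\infty\Big). \tag{26}
$$
Similarly, since $Z_0''=P^\perp Z_0''$,
$$
\|Z''_t-\tilde Z''\|_2\le\frac{\varepsilon\sigma}2+C\sum_{l<t}\frac{\eta_l}{\varphi_l}\|\Xi_l\|_2\|Z''_l\|. \tag{27}
$$

Put $b_t=\|D_t\|_\infty/\varphi_t+k^{-1/3}$. We prove the following by induction on $t\le t_1$.

1. We have $\|Z''_t-\tilde Z''\|_2\le\varepsilon\sigma$.
2. If $\varphi_t\le d^{-1.1}$, then $\Xi_t=0$.
3. If $\varphi_t>d^{-1.1}$, then $b_t\le k^{-1/4}$.

Assume these for all $l<t$. The first gives $\|Z''_l\|\le C\sigma$. By (3), $\|Z''_l\|_\infty\le C\sigma(\sqrt k+\log d)\le d^{-1.4}$ for all $l\le t$.

If $\varphi_t\le d^{-1.1}$, the sums in (26) and (27) vanish. Then $\|A_tB_t^\top\|_\infty\le Cd^{-2.2}<\min_{ij}|X^\star_{ij}|$, so no sign changes.

Now consider any $l<t$ with $\varphi_l>d^{-1.1}$. There, $\|A_lB_l^\top-\varphi_l^2X^\star\|_\infty\le C\varphi_l^2b_l$. No corrupted entry changes sign, because $\|X^\star\|_\infty\le r$ and $t_0\ge2r$. A clean entry can change sign only if
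$$
|X^\star_{ij}|\le h_l:=\frac{C\varphi_l^2b_l}{1-\varphi_l^2}.
$$
By (23),
$$
\|\Xi_lZ'_l\|_\infty\le C\varphi_l(h_l+d^{-1/3}),\qquad\|\Xi_l\|_2\le C\sqrt{h_l}\log d\le C\varphi_lk^{-1/8}\varepsilon^{-1}\log d .
$$
Since $c_r\eta_l\varphi_l=\varphi_{l+1}-\varphi_l$, we have $\sum_{l<t_1}\eta_l\varphi_l^2/(1-\varphi_l^2)\le C\log(1/\varepsilon)$. Gronwall's inequality applied to (26) gives $b_t\le k^{-1/3}\varepsilon^{-C}$. The sum in (27) is at most $C\sigma k^{-1/8}\varepsilon^{-1}\log^2d$. For $C_1$ large, these are at most $k^{-1/4}$ and $\varepsilon\sigma/2$, respectively. This closes the induction.

Finally, $\|Z'_{t_1}-\mathcal U\|_\infty\le k^{-1/4}+\sqrt r\,\varepsilon^2\le\varepsilon$. ∎

## 7 Discussion and Future Directions

In asymmetric robust matrix completion, the set of true solutions contains both strict saddles and local minima. An imbalanced random initialization selects the minima. The excess columns that make overfitting possible at a saddle prevent it once they are spread out. In the regimes studied here, learning is therefore permanent, even though solutions of strictly smaller loss exist.

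Several questions remain open.

**General ground truths.** Theorem 2 holds for every incoherent matrix, but it is local. Theorem 3 is global, but it uses the fact that the leading singular vectors of $\operatorname{sgn}(X^\star)$ nearly coincide with those of $X^\star$. We do not prove convergence from random initialization for every incoherent matrix, or for Gaussian factors.

**Balanced initialization.** For square matrices and equal variances, the imbalance is only a random fluctuation, and our argument does not apply. In the symmetric factorization every true solution has rank $r$, so this mechanism is absent.

**Rates.** For polynomially small $\sigma$, the geometric stepsizes above reach accuracy $\epsilon$ in $\mathrm{poly}(d)\log(1/\epsilon)$ iterations. The degree of the polynomial is large. We have not optimized it, nor the restriction $k\le d^{1/10}$.
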